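\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}

\begin{document}
\title{\Large\bf Solution selection by continuous and discrete-time accelerated barrier methods for convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
{\bf Abstract.}
We ask which solution is selected by the accelerated logarithmic barrier dynamics of Liu, Huang, Long and Li when a convex program has many solutions. For analytic data with quadratic growth, we prove that every trajectory has the same limit as the central path if strict complementarity holds or the multiplier is unique. In general the two limits differ, because the trajectory keeps bouncing off the barrier with an energy that does not vanish. When the strongly active constraints have parallel gradients, we prove that every trajectory converges and that its limit is found by maximizing a phase-plane area at that energy. For an explicit problem in three variables, the limits fill an interval, and an open dense set of initial data leads neither to the limit of the central path nor to the analytic center. In contrast, the implicit Euler scheme with quadratically growing weights always has the same limit as the central path, however small its step.
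\\ \ \\
{\bf Key Words:} Inequality constrained convex optimization; Bregman Lagrangian; Central path; Adiabatic invariant; Implicit discretization.
\end{minipage}
\end{center}

\section{Introduction}

Accelerated gradient methods are often designed and understood through differential equations. Su et al.\ \cite{SBC} found the continuous-time limit of Nesterov's method. Wibisono et al.\ \cite{WWJ} placed it in a family of flows generated by Bregman Lagrangians, and Wilson et al.\ \cite{WRJ} studied discretizations that preserve their Lyapunov functions. At the critical damping $3/t$, convergence to a single minimizer was proved only recently, by Jang and Ryu \cite{JR} and by Bo\c{t} et al.\ \cite{BFN}.

Several authors have extended these ideas to inequality constraints. Liu et al.\ \cite{LHLL} put a logarithmic barrier with a vanishing slack, of the kind used by Fazlyab et al.\ \cite{FPPR}, into the Bregman Lagrangian. They assumed strong convexity, so their problem has one solution. He \cite{He} dropped strong convexity for a primal-dual system and proved convergence to some KKT pair when the damping is above the critical value.

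When there are many solutions, a vanishing regularizer is expected to choose among them. For the logarithmic barrier, the path of minimizers is the central path. It tends to the analytic center of the solution set under strict complementarity \cite{McL}, and also for globally analytic data \cite{MZ}. Otherwise it may tend to another point \cite{HKR}, which has been characterized by auxiliary barrier problems in semidefinite programming \cite{SF,CFM}. The dynamical selection theorems that we know of all say that a trajectory inherits the limit of such a path. Examples are those of Attouch and Cominetti \cite{ACo} for steepest descent and of Attouch and Czarnecki \cite{ACz} for the heavy ball. The closest ones concern damping $\alpha/t$ with a Tikhonov term of order $1/t^2$. There, improving on \cite{AL}, Li et al.\ \cite{LHX} proved convergence to the minimum-norm solution for $\alpha>3$, and convergence in a logarithmic mean for $\alpha=3$. We have found no selection result for accelerated barrier dynamics.

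In this paper we consider the problem
\begin{equation}\label{P}
\min_{X\in\Omega} f(X)\quad\text{s.t.}\quad g_i(X)\le0,\quad i\in I:=\{1,\dots,m\},
\end{equation}
and the Euclidean form of the system in \cite{LHLL},
\begin{equation}\label{flow}
\frac{d}{dt}\big(X_t+e^{-\alpha_t}\dot X_t\big)=-e^{\alpha_t+\beta_t}\nabla\Phi_t(X_t),\qquad
\Phi_t=f-e^{-\beta_t}\sum_{i\in I}\log(\sigma e^{-\beta_t}-g_i).
\end{equation}
Here $\dot\beta_t=e^{\alpha_t}$, and $\beta_t$ increases from $0$ to $\infty$. The constant $\sigma\ge0$ equals $1$ in \cite{LHLL}, while $\sigma=0$ gives the classical barrier. For $e^{\beta_t}=t^2/4$ the system is $\ddot X+\frac3t\dot X+\nabla\Phi_t(X)=0$. Our question is whether \emph{the trajectories of \eqref{flow} converge to the limit $x^c$ of the central path}. We obtain the following answers.
\begin{itemize}
\item They do if strict complementarity holds, if the multiplier is unique, or if the data are convex and analytic on all of $\R^n$ (Theorem \ref{thm:central}).
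\item If the strongly active constraints have parallel gradients, every trajectory converges. Its limit is given by an area-maximization principle that depends on the limiting energy (Theorem \ref{thm:area}). This energy is continuous in the initial data, takes every value above its infimum, and exceeds the infimum on an open dense set (Theorem \ref{thm:energy}).
\item The answer to the question is negative in general. In an explicit example the limits fill an interval and generically differ from $x^c$ (Theorem \ref{thm:example}).
\item The implicit algorithm of \cite{LHLL} converges to $x^c$ for a class of weights that includes the quadratic ones, with none of the extra conditions above (Theorem \ref{thm:discrete}). The flow and its discretization can therefore select different solutions.
\end{itemize}

The mechanism has a precedent in mechanics, where fast vibrations normal to a constraint create an extra force along it; see Rubin and Ungar \cite{RU}, Takens \cite{Ta} and Bornemann \cite{Bo}. We also borrow occupation measures from singular perturbation theory \cite{AV}, the classical averaging of the action \cite{AKN}, and Gromov's non-squeezing theorem \cite{Gr}. The square-root scaling of weakly active constraints is familiar for the central path \cite{WO,CFM}.

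Section 2 introduces the assumptions and a rescaled barrier function. Sections 3 and 4 treat the flow and the algorithm. Section 5 contains the example, and Section 6 concludes.

\section{Preliminaries}

Let $S$ be the solution set of \eqref{P} and $f^*$ the optimal value. We write $g_0=f$ and $r_+=\max\{r,0\}$. The letter $C$ denotes constants that may change from line to line. The following assumption is in force throughout.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The functions $f,g_i$ are convex and real analytic on an open convex set $\Omega\subseteq\R^n$, and $\mathcal X:=\{X\in\Omega:g_i(X)\le\sigma,\ i\in I\}$ is compact.
\item[(ii)] There is $\bar X\in\Omega$ with $g_i(\bar X)<0$ for all $i\in I$.
\item[(iii)] $\dist(X,S)^2\le C(f(X)-f^*)$ for all feasible $X$.
\end{itemize}
\end{assumption}

Condition (iii) replaces strong convexity and allows many solutions. By (i), there is no nondegenerate segment in $\mathcal X$ on which all $g_i$, $i\in I$, are constant. Otherwise, by analyticity, the line through it would meet $\Omega$ and $\mathcal X$ in the same set, which would be both open in the line and compact.

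After translations we may assume that $f^*=0$ and that $0$ is in the relative interior of $S$. Put $a_i=\nabla g_i(0)$. By (ii), the multiplier set
\[
\Lambda=\Big\{\lambda\in\R^m_+:\ a_0+\sum_{i\in I}\lambda_ia_i=0,\ \ \lambda_ig_i(0)=0\ \ (i\in I)\Big\}
\]
is nonempty. We split $I$ into the inactive, strongly active and weakly active indices:
\[
I_0=\{i:g_i(0)<0\},\qquad I_1=\{i:\lambda_i>0\text{ for some }\lambda\in\Lambda\},\qquad I_{1/2}=I\setminus(I_0\cup I_1).
\]
Set $\rho_i=\rho$ for $i\in I_\rho$, and fix $\lambda^*\in\Lambda$ that is positive on $I_1$. Strict complementarity means $I_{1/2}=\emptyset$. Define
\[
L=\operatorname{span}S,\qquad N=\operatorname{span}\{a_i:i\in I_1\},\qquad W=(L+N)^\perp .
\]
Then $a_0\in N$. The next lemma shows that $L\perp N$. We always write
\[
X=x+w+y,\qquad x\in L,\quad w\in W,\quad y\in N.
\]

\begin{lemma}\label{lem:geo}
\begin{itemize}
\item[(i)] If $i\in\{0\}\cup I_1\cup I_{1/2}$ and $x\in L\cap\Omega$, then $g_i(x)=0$, $\nabla g_i(x)=a_i\perp L$ and $\nabla^2g_i(x)L=\{0\}$.
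\item[(ii)] There is $\omega_0\in W$ with $\ip{a_i}{\omega_0}<0$ for all $i\in I_{1/2}$.
\item[(iii)] For $X\in\mathcal X$ we have $\dist(X,S)^2+\|y\|\le C\Delta$, where $\Delta=\max_{0\le i\le m}g_i(X)_+$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The convex function $g_i$ attains its maximum over $S$ at the relative interior point $0$. So it vanishes on $S$, and by analyticity on $L\cap\Omega$. Hence $a_i\perp L$, and the nonnegative function $g_i-\ip{a_i}{\cdot}$ vanishes on $L\cap\Omega$. Its gradient vanishes there too, and differentiating along $L$ gives the last claim.

(ii) Otherwise Gordan's alternative gives a nontrivial nonnegative combination of the $a_i$, $i\in I_{1/2}$, that is orthogonal to $W$ and hence lies in $N$. Adding a small multiple of the resulting linear relation to $\lambda^*$ gives a multiplier that is positive somewhere on $I_{1/2}$, a contradiction.

(iii) Let $\gamma=-\max_{i\in I}g_i(\bar X)$. The point $(\gamma X+\Delta\bar X)/(\gamma+\Delta)$ is feasible, lies within $C\Delta$ of $X$, and has objective value at most $C\Delta$. Since $\Delta$ is bounded, Assumption \ref{ass}(iii) gives the bound on the distance. Next, $\ip{a_i}{y}\le g_i(X)\le\Delta$ for $i\in\{0\}\cup I_1$. A combination of these $a_i$ with positive coefficients vanishes, so $|\ip{a_i}{y}|\le C\Delta$. These vectors span $N$.
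\end{proof}

We use $\tau=\beta_t$ as time and put $\ep=e^{-\tau/2}$. Define the slacks, the scaled slacks and the potential by
\[
s_i=\sigma e^{-\tau}-g_i(X),\qquad \hat s_i=e^{\rho_i\tau}s_i,\qquad U(\tau,X)=e^\tau f(X)-\sum_{i\in I}\log\hat s_i .
\]
The domain of $U(\tau,\cdot)$ is $K_\tau=\{X\in\Omega:s_i>0,\ i\in I\}\subseteq\mathcal X$. The function $U$ differs from $e^\tau\Phi_t$ by a function of time only, so its minimizers form the central path. We rescale by
\[
X=x+\ep\omega+\ep^2\eta,\qquad \xi=(x,\omega,\eta)\in L\times W\times N,\qquad F^\ep(\xi)=U(\tau,X).
\]
By Lemma \ref{lem:geo}(i) and Taylor's formula, $e^\tau f(X)$ and $\hat s_i$ extend smoothly in $(\ep,\xi)$ across $\ep=0$ when $x\in L\cap\Omega$. With
\[
Q_i(x,\omega)=\tfrac12\ip{\nabla^2g_i(x)\omega}{\omega},\qquad B(x)=-\sum_{i\in I_0}\log(-g_i(x)),
\]
the value of $F^\ep$ at $\ep=0$ is
\begin{equation}\label{F}
F(\xi)=\ip{a_0}{\eta}+Q_0(x,\omega)-\sum_{i\in I_1}\log\big(\sigma-\ip{a_i}{\eta}-Q_i(x,\omega)\big)-\sum_{i\in I_{1/2}}\log(-\ip{a_i}{\omega})+B(x).
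\end{equation}
Its domain $\mathcal D$ is the open set where $x\in L\cap\Omega$ and all arguments of logarithms are positive. In particular $x\in S$ on $\mathcal D$. Convexity passes to the limit, so $Q_i$ is jointly convex for $i\in\{0\}\cup I_1$.

Since $\ip{a_i}{\bar X}\le g_i(\bar X)<0$ on $I_1$, a large multiple $\eta_0$ of the $N$-component of $\bar X$ satisfies
\begin{equation}\label{eta0}
\ip{a_i}{\eta_0}+Q_i(0,\omega_0)<0,\qquad i\in I_1.
\end{equation}
Thus $\mathcal D\ne\emptyset$. Finally, put
\[
R=1+e^\tau f(X)_+,\qquad \Gamma=\sum_{i\in I}1/\hat s_i .
\]

\begin{lemma}\label{lem:F}
\begin{itemize}
\item[(i)] For $\tau\ge0$ and $X\in K_\tau$,
\[
\dist(X,S)^2+\|y\|\le C\ep^2R,\qquad e^\tau f(X)\ge-C,\qquad U\ge R/2-C.
\]
On $\{U\le E\}$, both $R$ and $\Gamma$ have a bound depending only on $E$.
\item[(ii)] If $\ep_j\downarrow0$ and $\limsup F^{\ep_j}(\xi_j)\le E$, then a subsequence of $\xi_j$ converges to a point of $\{F\le E\}$. The set $\{F\le E\}$ is compact, and $\{F^\ep\le E\}\subseteq\{F\le E+1\}$ for small $\ep$.
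\item[(iii)] $B$ and $F$ are strictly convex. If $\xi^c=(x^c,\omega^c,\eta^c)$ is the minimizer of $F$, then the central path converges to $x^c$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The first bound is Lemma \ref{lem:geo}(iii), and the second follows from $f+\sum\lambda_i^*g_i\ge0$. For $i\notin I_0$ we have $s_i\le\sigma\ep^2-\ip{a_i}{w+y}$, and $\|w\|\le\dist(X,S)$. Hence $\hat s_i\le CR$ for every $i\in I$, and $U\ge R-C-m\log(CR)\ge R/2-C$. If $U\le E$, then $R$ and all $\hat s_i$ are bounded above, which forces each $\hat s_i$ to be bounded away from zero.

(ii) By (i), $(\omega_j,\eta_j)$ is bounded, $\dist(x_j,S)\to0$, and the scaled slacks stay away from zero. This gives the first assertion, and the inclusion follows from it. For compactness, apply the first assertion to a sequence in $\{F\le E\}$, choosing $\ep_j$ so small that $F^{\ep_j}(\xi_j)\le E+1/j$.

(iii) Suppose that $F$ is affine on a nondegenerate segment. Then so is each of its convex summands. A positive concave function with affine logarithm is constant, so all arguments of logarithms are constant on the segment. Thus all $g_i(x)$ are constant, and so $x$ is constant by the observation after Assumption \ref{ass}. The same argument proves that $B$ is strictly convex. For fixed $x$, the arguments of the logarithms and $\ip{a_0}{\eta}+Q_0$ are polynomials. Therefore $F$ is affine on a whole line, contradicting (ii). The last claim follows from (ii), because $\min F^\ep\le F^\ep(\xi^c)\to F(\xi^c)$.
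\end{proof}

We write $F_*=\min F$. The minimizer $x^a$ of $B$ on $S$ is the \emph{analytic center} of $S$.

\section{Continuous-time Dynamical System}

With a prime denoting $d/d\tau$, system \eqref{flow} becomes
\begin{equation}\label{sys}
X'=Z-X,\qquad Z'=-\nabla U(\tau,X),\qquad (X(0),Z(0))\in\mathcal P:=K_0\times\R^n .
\end{equation}

\subsection{A Lyapunov function for the moving barrier}

The Lyapunov function in \cite{LHLL} is differentiated with the barrier parameters frozen. We need one that accounts for their motion. For $\zeta\in\R^n$ let $\ell_i(\zeta)=g_i(X)+\ip{\nabla g_i(X)}{\zeta-X}$. Direct differentiation gives
\begin{equation}\label{Rdef}
\mathcal R(\zeta):=\partial_\tau U+\ip{\nabla U}{\zeta-X}=e^\tau\ell_0(\zeta)+\sum_{i\in I}\frac{\ell_i(\zeta)+(1-\rho_i)s_i}{s_i}.
\end{equation}
For every curve $\zeta(\tau)$, a solution of \eqref{sys} satisfies
\begin{equation}\label{ident}
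\big(U+\tfrac12\|Z-\zeta\|^2\big)'=\mathcal R(\zeta)-\ip{Z-\zeta}{\zeta'}.
\end{equation}
We use two choices of $\zeta$. The first gives a rough bound, which makes the error in the second integrable.

\begin{lemma}\label{lem:R}
There are $c_0>0$ and a Lipschitz curve $\zeta^0$ with $\|(\zeta^0)'\|\le C\ep$ such that, for all $\tau\ge0$ and $X\in K_\tau$,
\[
\mathcal R(\zeta^0(\tau))\le C-c_0\Gamma,\qquad |\mathcal R(x+w/2)|\le C\ep R^2(1+\Gamma).
\]
\end{lemma}
\begin{proof}
Take $\zeta^0=\ep\omega_0+\ep^2\eta_0$ for large $\tau$, and keep it constant before that time. By \eqref{eta0} and Lemma \ref{lem:geo}(ii), $f(\zeta^0)\le C\ep^2$ and $g_i(\zeta^0)\le-c_0\ep^{2\rho_i}$ for $i\in I$. Since $\ell_i\le g_i$, the first estimate follows from \eqref{Rdef}.

Now let $\zeta=x+w/2$ and $d=\dist(X,S)$. For $i\in\{0\}\cup I_1\cup I_{1/2}$, expand $g_i$ and $\nabla g_i$ at the projection of $X$ on $S$, and let $H_i$ be the Hessian there. Lemmas \ref{lem:geo}(i) and \ref{lem:F}(i) give
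\[
\ell_i(\zeta)=\tfrac12\ip{a_i}{w}-\tfrac12\ip{H_i(w+y)}{y}+O(d^3)=\tfrac12\ip{a_i}{w}+O(\ep^3R^2).
\]
For $i\in\{0\}\cup I_1$ we have $\ip{a_i}{w}=0$. For $i\in I_{1/2}$ we have $s_i=-\ip{a_i}{w}+O(\ep^2R)$. For $i\in I_0$ we have $\ell_i(\zeta)+s_i=\sigma\ep^2-\ip{\nabla g_i(X)}{w/2+y}=O(\ep R)$. Thus $e^\tau\ell_0(\zeta)=O(\ep R^2)$, and the $i$-th numerator in \eqref{Rdef} is $O(\ep^{1+2\rho_i}R^2)$.
\end{proof}

Write $V=Z-x-w/2=v+q+p$, with $v\in L$, $q\in W$ and $p\in N$. Our Lyapunov function is
\[
\mathcal H=U(\tau,X)+\tfrac12\|V\|^2=F^\ep(\xi)+\tfrac12\big(\|v\|^2+\|q\|^2+\|p\|^2\big).
\]
In these variables \eqref{sys} has three time scales:
\begin{equation}\label{scaled}
\left\{
\begin{aligned}
x'&=v, & v'&=-\nabla_xF^\ep-v,\\
\ep\omega'&=q, & (\ep q)'&=-\nabla_\omega F^\ep-\ep q+\ep^2\omega/4,\\
\ep^2\eta'&=p, & \ep^2p'&=-\nabla_\eta F^\ep .
\end{aligned}\right.
\end{equation}
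The last line contains no friction. All the effects studied below come from this fact.

\begin{thm}\label{thm:lyap}
\begin{itemize}
\item[(i)] A solution through any point of $K_{\tau_1}\times\R^n$ at a time $\tau_1\ge0$ exists on all of $[0,\infty)$.
\item[(ii)] Along every solution, $\mathcal H$ has a finite limit $E_\infty\ge F_*$, and $\int_0^\infty(\|v\|^2+\|q\|^2)\,d\tau<\infty$. In particular $f(X)-f^*=O(e^{-\tau})$, $V$ is bounded, and $\xi$ eventually stays in a compact subset of $\mathcal D$.
\item[(iii)] If $E_\infty<E$ on a compact set $\mathcal C\subset\mathcal P$, then there is $\tau_1$ such that $\mathcal H(\tau)<E$ for all $\tau\ge\tau_1$ and all initial data in a neighborhood of $\mathcal C$.
\end{itemize}
\end{thm}
\begin{proof}
Choose $C_0$ with $U+C_0\ge1$, and let $\mathcal E=U+C_0+\frac12\|Z-\zeta^0\|^2$. By \eqref{ident} and Lemma \ref{lem:R},
\[
\mathcal E'+c_0\Gamma\le C+C\ep\,\mathcal E .
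\]
So $U$ and $Z$ are bounded on bounded forward intervals. For backward intervals use $\mathcal W=U+C_0+\frac12\|X'\|^2$. Since $\partial_\tau U\ge e^\tau f-m\ge-C$, we have $\mathcal W'=\partial_\tau U-\|X'\|^2\ge-C-2\mathcal W$. In both directions Lemma \ref{lem:F}(i) keeps the slacks away from zero, which proves (i).

Since $\ep$ is integrable, Gronwall's inequality gives
\begin{equation}\label{rough}
R(\tau)+\int_0^\tau\Gamma\le C(1+\tau).
\end{equation}
For $\zeta=x+w/2$ we have $\zeta'=v+q/2-w/4$, and hence
\begin{equation}\label{diss}
\ip{V}{v+q/2-w/4}\ge\|v\|^2+\tfrac14\|q\|^2-\tfrac1{16}\|w\|^2 .
\end{equation}
As $\|w\|^2\le C\ep^2R$, identity \eqref{ident} yields
\begin{equation}\label{Hdot}
\mathcal H'+\|v\|^2+\tfrac14\|q\|^2\le C\ep R^2(1+\Gamma).
\end{equation}
By \eqref{rough}, the integral of the right side over $[j,j+1]$ is at most $Ce^{-j/2}(1+j)^3$. Since $\mathcal H$ is bounded below, it converges and $\|v\|^2+\|q\|^2$ is integrable. Lemma \ref{lem:F} gives the rest of (ii).

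While $\mathcal H\le E$, the right side of \eqref{Hdot} is at most $C_E\ep$, where $C_E$ does not depend on the solution. Hence $\mathcal H(\tau_1)+2C_Ee^{-\tau_1/2}<E$ implies $\mathcal H<E$ on $[\tau_1,\infty)$. Each point of $\mathcal C$ satisfies this open condition for some $\tau_1$, and a finite cover proves (iii).
\end{proof}

\subsection{Convergence to the limit of the central path}

Let $\bar x=\lim X(\tau_j)$, with $\tau_j\to\infty$, be a cluster point of a trajectory. By Theorem \ref{thm:lyap}(ii), $x(\tau)\to\bar x$ uniformly on $[\tau_j,\tau_j+1]$. Consider the law of $(\omega,\eta,p)(\tau)$ when $\tau$ is uniformly distributed in that interval. Along a subsequence these laws converge weakly to a compactly supported probability measure $\mu$. We write $\mathbb E$ for expectation under $\mu$.

\begin{lemma}\label{lem:mu}
Evaluate $F$ and its derivatives at $(\bar x,\omega,\eta)$, and let $D\varphi=\ip{p}{\nabla_\eta\varphi}-\ip{\nabla_\eta F}{\nabla_p\varphi}$. Then, $\mu$-almost surely,
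\begin{align}
\tfrac12\|p\|^2+F&=E_\infty,\label{m0}\\
\mathbb E[\nabla_xF]&=0,\label{m1}\\
\mathbb E[\nabla_\omega F\mid\omega]&=0,\label{m2}\\
\mathbb E[D\varphi\mid\omega]&=0\quad\text{for every smooth }\varphi(\eta,p).\label{m3}
\end{align}
\end{lemma}
\begin{proof}
The integrals of $\|v\|^2+\|q\|^2$ over the intervals tend to zero, which gives \eqref{m0}. Since $v$ is square integrable and $v'$ is bounded, $v\to0$. Integrating the first line of \eqref{scaled} then gives \eqref{m1}. For a smooth function $\psi(\omega)$,
\[
(\ep\psi q)'=-\psi\nabla_\omega F^\ep+\ip{\nabla\psi}{q}q+O(\ep),\qquad
(\ep^2\psi\varphi)'=\psi D\varphi+o(1)
\]
on the intervals. Integrating and passing to the limit gives \eqref{m2}, and \eqref{m3} for each fixed $\varphi$. A countable $C^1$-dense family of functions $\varphi$ gives a common null set.
\end{proof}

\begin{thm}\label{thm:central}
Suppose that (a) strict complementarity holds, or (b) $\Lambda$ is a single point, or (c) $\Omega=\R^n$. Then every trajectory of \eqref{flow} converges to $x^c$. In cases (a) and (c), $x^c=x^a$.
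\end{thm}
\begin{proof}
It suffices to identify each cluster point $\bar x$. For $\lambda\in\R_+^{I_1}$ define
\[
Q_\lambda=Q_0+\sum_{i\in I_1}\lambda_iQ_i,\qquad G_\lambda(x,\omega)=Q_\lambda(x,\omega)-\sum_{i\in I_{1/2}}\log(-\ip{a_i}{\omega})+B(x).
\]
With $\lambda_i(\xi)=1/(\sigma-\ip{a_i}{\eta}-Q_i)$, formula \eqref{F} gives
\[
\nabla_\eta F=a_0+\sum_{i\in I_1}\lambda_i(\xi)a_i,\qquad \nabla_{(x,\omega)}F=\nabla G_\lambda\big|_{\lambda=\lambda(\xi)} .
\]
Both expressions are affine in $\lambda$. Let $\bar\lambda=\mathbb E[\lambda(\xi)\mid\omega]$, extended by zero outside $I_1$. Taking the coordinates of $p$ as test functions in \eqref{m3} shows that $\bar\lambda\in\Lambda$. By \eqref{m2} and \eqref{m1},
\begin{equation}\label{avKKT}
\nabla_\omega G_{\bar\lambda}(\bar x,\omega)=0\quad\text{a.s.},\qquad \mathbb E[\nabla_xG_{\bar\lambda}(\bar x,\omega)]=0 .
\end{equation}

In case (a), the first equation says that $\nabla_\omega Q_{\bar\lambda}=0$, so $Q_{\bar\lambda}(\bar x,\omega)=0$ by homogeneity. Since $Q_{\bar\lambda}\ge0$, this forces $\nabla_xQ_{\bar\lambda}(\bar x,\omega)=0$. In case (c), a finite convex function on $\R^n$ that vanishes on $L$ is invariant under translations by $L$ \cite[Sec.~8]{Ro}, so again $\nabla_xQ_{\bar\lambda}=0$. In both cases \eqref{avKKT} gives $\nabla B(\bar x)=0$, that is, $\bar x=x^a$. The same reasoning applied to $\nabla F(\xi^c)=0$ gives $x^c=x^a$.

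In case (b), $\bar\lambda=\lambda(\xi^c)=\lambda^*$, and $(x^c,\omega^c)$ minimizes the convex function $G=G_{\lambda^*}$. If $\bar x\neq x^c$, strict convexity of $B$ and the first equation in \eqref{avKKT} give
\[
0\ge G(x^c,\omega^c)-G(\bar x,\omega)>\ip{\nabla_xG(\bar x,\omega)}{x^c-\bar x}\quad\text{a.s.}
\]
This contradicts the second equation.
\end{proof}

\subsection{Selection by maximal area}

We now drop conditions (a)--(c) and suppose that $\dim N=1$. This allows any number of strongly active constraints with parallel gradients. Identify $N$ with $\R$ and write $u=(x,\omega)$. Define
\begin{equation}\label{area}
\mathcal A(u,E)=\operatorname{area}\{(\eta,p):\tfrac12p^2+F(u,\eta)\le E\}=2\sqrt2\int\big(E-F(u,\eta)\big)_+^{1/2}\,d\eta .
\end{equation}
If $\mathcal A(u,E)>0$, the boundary of this compact convex set is a single periodic orbit of the Hamiltonian $\frac12p^2+F(u,\eta)$ with $u$ frozen. Let $\mathcal T$ be its period, and let $\av$ denote the time average over it. In this region $\mathcal A$ is smooth, and differentiation of \eqref{area} gives the standard formulas
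\begin{equation}\label{dA}
\partial_E\mathcal A=\mathcal T,\qquad \nabla_u\mathcal A=-\mathcal T\av(\nabla_uF).
\end{equation}

\begin{lemma}\label{lem:BM}
For $E>F_*$, the function $\sqrt{\mathcal A(\cdot,E)}$ is strictly concave where it is positive, and it has a unique maximizer $u(E)=(\Xi(E),\omega(E))$. With $u(F_*):=(x^c,\omega^c)$, the map $u$ is continuous on $[F_*,\infty)$.
\end{lemma}
\begin{proof}
The set $\{\mathcal A(\cdot,E)>0\}$ is the projection of $\{F<E\}$, so it is open and convex. Take $u_0\ne u_1$ in it, and let $\mathcal C_0,\mathcal C_1$ be the corresponding sets in \eqref{area}. By strict convexity of $F$, the compact set $(\mathcal C_0+\mathcal C_1)/2$ lies in the interior of the set corresponding to $(u_0+u_1)/2$, and so has smaller area. Strict concavity now follows from the planar Brunn--Minkowski inequality $|\mathcal C_0+\mathcal C_1|^{1/2}\ge|\mathcal C_0|^{1/2}+|\mathcal C_1|^{1/2}$.

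The function $\mathcal A$ is continuous, and for bounded $E$ its support in $u$ lies in a fixed compact set. So the maximizer exists, and uniqueness implies its continuity. As $E\downarrow F_*$, the support shrinks to $(x^c,\omega^c)$.
\end{proof}

\begin{thm}\label{thm:area}
If $\dim N=1$, then every trajectory of \eqref{flow} converges, and
\[
\lim_{\tau\to\infty}X(\tau)=\Xi(E_\infty).
\]
\end{thm}
\begin{proof}
Let $\bar x$ and $\mu$ be as in Lemma \ref{lem:mu}. We show that $(\bar x,\omega)=u(E_\infty)$ almost surely. If $E_\infty=F_*$, this follows from \eqref{m0}. Assume $E_\infty>F_*$. By \eqref{m0}, the conditional law $\mu_\omega$ of $(\eta,p)$ is carried by the level set $\{\frac12p^2+F(\bar x,\omega,\eta)=E_\infty\}$. This set is either a periodic orbit or a single point $(\eta,0)$ with $\partial_\eta F=0$.

Suppose that the second case has positive probability. By \eqref{m2}, $\nabla_\omega F=0$ at such a point as well. So $E_\infty$ is the minimum of the strictly convex function $F(\bar x,\cdot,\cdot)$, and \eqref{m0} shows that $\mu$ is a Dirac mass. Then \eqref{m1} gives $\nabla F=0$ there, contradicting $E_\infty>F_*$.

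Thus $\mu_\omega$ is almost surely carried by a periodic orbit. Every smooth function on that orbit with time average zero has the form $D\varphi$. By \eqref{m3}, $\mu_\omega$ is therefore the time-average measure. Now \eqref{m2} and \eqref{dA} give $\nabla_\omega\mathcal A(\bar x,\omega,E_\infty)=0$. By Lemma \ref{lem:BM}, at most one $\omega$ with $\mathcal A>0$ solves this equation, so $\omega$ is almost surely constant. Then \eqref{m1} and \eqref{dA} give $\nabla_x\mathcal A=0$. Hence $(\bar x,\omega)$ is the maximizer.
\end{proof}

\begin{remark}
The central path balances the barrier forces at the bottom of the well $F(u,\cdot)$. The accelerated trajectory balances their averages over an orbit in that well. The two rules agree when the orbit is a point.
\end{remark}

\subsection{The limiting energy}

It remains to find which values of $E_\infty$ occur. We use Gromov's non-squeezing theorem \cite{Gr}: if the ball of radius $\varrho$ in $(\R^{2n},\sum_jdY_j\wedge dZ_j)$ embeds symplectically into the cylinder $\{Y_1^2+Z_1^2\le\varrho_1^2\}$, then $\varrho\le\varrho_1$.

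\begin{thm}\label{thm:energy}
Regard $E_\infty$ as a function on $\mathcal P$.
\begin{itemize}
\item[(i)] If $\dim N\ge1$, then $\inf E_\infty=F_*$, $\sup E_\infty=\infty$, and $\{E_\infty>F_*\}$ is dense.
\item[(ii)] If $\dim N=1$, then $E_\infty$ is continuous. Consequently it takes every value in $(F_*,\infty)$, and $\{E_\infty>F_*\}$ is open and dense.
\end{itemize}
\end{thm}
\begin{proof}
(i) Start at a large time $\tau_1$ with $\xi=\xi^c$ and $V=0$. By Theorem \ref{thm:lyap}(i), this solution comes from a point of $\mathcal P$. The proof of Theorem \ref{thm:lyap}(iii) shows that its limiting energy tends to $F_*$ as $\tau_1\to\infty$.

In the variables $(Y,Z)$ with $Y=e^\tau X$, system \eqref{sys} is Hamiltonian, with Hamiltonian $e^\tau(\frac12\|Z\|^2+U(\tau,e^{-\tau}Y))$. So its flow maps are symplectic embeddings of $\mathcal P$. The $N$-components of $Y$ and $Z$ are exactly $\eta$ and $p$. Put
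\[
\varrho_1(E)^2=\max\{\|\eta-\eta^c\|^2+\|p\|^2:\ F(\xi)+\tfrac12\|p\|^2\le E\}.
\]
This is finite and tends to zero as $E\downarrow F_*$. Consider an ellipsoid
\[
\mathcal C=\{b^{-2}\|Y-Y^0\|^2+b^2\|Z-Z^0\|^2\le\varrho^2\}\subset\mathcal P ,
\]
which is a symplectic image of the ball of radius $\varrho$. Suppose that $\sup_{\mathcal C}E_\infty<E$. By Theorem \ref{thm:lyap}(iii) and Lemma \ref{lem:F}(ii), at a large time the image of $\mathcal C$ lies in $\{F+\frac12\|p\|^2\le E\}$. Taking the first coordinate axis in $N$, Gromov's theorem gives $\varrho\le\varrho_1(E)$.

Every nonempty open subset of $\mathcal P$ contains such an ellipsoid, so $E_\infty$ cannot equal $F_*$ throughout it. Taking $b$ small, we also find such ellipsoids with arbitrarily large $\varrho$. So $E_\infty$ is unbounded.

(ii) We show that the area enclosed by the fast orbit converges, locally uniformly in the initial data. By Theorem \ref{thm:lyap}(iii), a given initial point has a neighborhood on which $\mathcal H<E$ for some $E$ and all large $\tau$. All estimates below are uniform on that neighborhood.

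Put $\chi=(\ep,x,\omega)$. For frozen $\chi$, let $\phi_s$ be the flow of the Hamiltonian $\frac12p^2+F^\ep$, and let $D$, $\mathcal T$ and $\av$ now refer to this flow. Let $J(\chi,\eta,p)$ be the area enclosed by the orbit through $(\eta,p)$; it is a continuous function. Fix $\delta>0$ and a small $\ep_1>0$. The set
\[
\{0\le\ep\le\ep_1,\quad \tfrac12p^2+F^\ep\le E,\quad J\ge\delta\}
\]
is a compact union of regular periodic orbits, and $J$ and $\mathcal T$ are smooth near it. For smooth $\varphi$ with $\av\varphi=0$, define
\[
\mathcal G\varphi=\frac1{\mathcal T}\int_0^{\mathcal T}s\,\varphi\circ\phi_s\,ds .
\]
Integration by parts gives $D\mathcal G\varphi=\varphi$. The reflection $p\mapsto-p$ preserves each orbit and reverses time. Hence functions that are odd in $p$ have average zero. The substitution $s\mapsto\mathcal T-s$ shows that $\mathcal G\varphi$ is odd in $p$ when $\varphi$ is even.

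As in \eqref{dA}, $\nabla_\chi J=\mathcal T(\nabla_\chi F^\ep-\av\nabla_\chi F^\ep)$. This is even in $p$ and has average zero, so $\Theta=\mathcal G\nabla_\chi J$ is odd in $p$. Let $\Theta_\omega$ be its $\omega$-component. Along a solution, functions of $(\chi,\eta,p)$ are differentiated by $\ep^{-2}D+\ip{\chi'}{\nabla_\chi}$. By \eqref{scaled},
\[
\ep\chi'=(0,0,q)+O(\ep),\qquad(\ep^2\chi')'=(0,0,-\nabla_\omega F^\ep)+O(\ep).
\]
Since $DJ=0$ and $D\Theta=\nabla_\chi J$, we obtain
\[
\big(J-\ip{\ep^2\chi'}{\Theta}\big)'=\Psi+O(\ep),\qquad
\Psi=\ip{\nabla_\omega F^\ep}{\Theta_\omega}-\ip{q}{(\partial_\omega\Theta_\omega)q}.
\]
For fixed $(\chi,q)$, the function $\Psi$ is odd in $p$, so $\mathcal G\Psi$ is defined. Because $\chi'$ and $q'$ are $O(1/\ep)$, we have $(\ep^2\mathcal G\Psi)'=\Psi+O(\ep)$. Therefore
\[
\big(J-\ip{\ep^2\chi'}{\Theta}-\ep^2\mathcal G\Psi\big)'=O(\ep),
\]
and both correction terms are $O(\ep)$. So $J$ changes by at most $C_\delta e^{-\tau_1/2}$ on any subinterval of $[\tau_1,\infty)$ on which $J\ge\delta$. If $J$ falls below $\delta$ in $[\tau_1,\tau_2]$, apply this before the first such time and after the last. In all cases,
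\[
|J(\tau_2)-J(\tau_1)|\le\delta+2C_\delta e^{-\tau_1/2},\qquad\tau_2\ge\tau_1 .
\]
Since $\delta$ is arbitrary, $J(\tau)$ converges locally uniformly, and its limit is continuous on $\mathcal P$.

By \eqref{m0} and the proof of Theorem \ref{thm:area}, this limit equals $\mathcal A^*(E_\infty)$, where $\mathcal A^*(E)=\max_u\mathcal A(u,E)$. The function $\mathcal A^*$ is strictly increasing on $[F_*,\infty)$, so $E_\infty$ is continuous. The other claims follow from (i), because $\mathcal P$ is connected.
\end{proof}

\section{Discrete-time Algorithm}

We now consider the implicit Euler scheme of \cite[Algorithm 1]{LHLL}, with the barrier parameters evaluated at the new time. Its subproblem has a unique solution, since the objective is strictly convex and has compact sublevel sets.

\begin{algorithm}[ht]
\caption{Implicit accelerated barrier method}
\begin{algorithmic}
\STATE \textbf{Initialization:} Choose $X_0,Z_0\in\R^n$ and weights $1\le A_0<A_1<\cdots$.
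\STATE \textbf{For} $k=0,1,\dots$ \textbf{do}
\STATE \quad\textbf{Step 1:} Set $\tau_{k+1}=\log A_{k+1}$ and $\theta_k=(A_{k+1}-A_k)/A_{k+1}$.
\STATE \quad\textbf{Step 2:} $X_{k+1}=\arg\min_X\{\theta_k^2\,U(\tau_{k+1},X)+\frac12\|X-(1-\theta_k)X_k-\theta_kZ_k\|^2\}$.
\STATE \quad\textbf{Step 3:} $Z_{k+1}=Z_k-\theta_k\nabla U(\tau_{k+1},X_{k+1})$.
\STATE \textbf{end}
\end{algorithmic}
\end{algorithm}

A subscript $k\ge1$ will denote evaluation at $(\tau_k,X_k,Z_k)$. The optimality condition in Step 2 gives
\begin{equation}\label{disc}
A_{k+1}X_{k+1}-A_kX_k=(A_{k+1}-A_k)Z_{k+1},\qquad X_{k+1}-X_k=\frac{\theta_k}{1-\theta_k}(Z_{k+1}-X_{k+1}).
\end{equation}

\begin{thm}\label{thm:discrete}
Suppose that $\inf_k(A_{k+1}-A_k)>0$ and $\sum_k\theta_k^2<\infty$. Then, under Assumption \ref{ass} alone, $f(X_k)-f^*=O(1/A_k)$ and $X_k\to x^c$ for all initial data.
\end{thm}
\begin{proof}
The hypotheses give $\sup\theta_k<1$, $\tau_{k+1}-\tau_k=\theta_k+O(\theta_k^2)$ and $\sum\theta_k=\infty$.

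\emph{Step 1: energy estimates.} Let $\nu=\sum_{i\in I}(1-\rho_i)$. The function
\[
U(\log A,Y/A)-\nu\log A=Af(Y/A)-\sum_{i\in I}\log\big(\sigma-Ag_i(Y/A)\big)
\]
is jointly convex in $(A,Y)$, because perspectives of convex functions are convex. Its gradient inequality at $(A_{k+1},A_{k+1}X_{k+1})$, together with \eqref{disc}, gives
\[
U_{k+1}-U_k\le\theta_k\mathcal R_{k+1}(Z_{k+1})+C\theta_k^2 .
\]
For any sequence $\zeta_k$, put $b_k=Z_k-\zeta_k$. The update of $Z_k$ now yields the analogue of \eqref{ident}:
\begin{multline}\label{dident}
\big(U_{k+1}+\tfrac12\|b_{k+1}\|^2\big)-\big(U_k+\tfrac12\|b_k\|^2\big)+\tfrac12\|b_{k+1}-b_k\|^2\\
\le\theta_k\mathcal R_{k+1}(\zeta_{k+1})-\ip{b_{k+1}}{\zeta_{k+1}-\zeta_k}+C\theta_k^2 .
\end{multline}
First take $\zeta_k=\zeta^0(\tau_k)$. With $\mathcal E$ as in the proof of Theorem \ref{thm:lyap}, Lemma \ref{lem:R} gives
\[
(1-C\theta_k\ep_{k+1})\mathcal E_{k+1}+c_0\theta_k\Gamma_{k+1}\le\mathcal E_k+C\theta_k .
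\]
Since $\sum\theta_k\ep_{k+1}<\infty$, the discrete Gronwall inequality gives $R_k+\sum_{j<k}\theta_j\Gamma_{j+1}\le C(1+\tau_k)$. Grouping the indices by unit intervals of $\tau$, we get $\sum\theta_k\ep_{k+1}R_{k+1}^2(1+\Gamma_{k+1})<\infty$.

Next take $\zeta_k=x_k+w_k/2$, so that $b_k=V_k$. By \eqref{disc},
\[
\zeta_{k+1}-\zeta_k=\frac{\theta_k}{1-\theta_k}\big(v_{k+1}+q_{k+1}/2-w_{k+1}/4\big).
\]
Summing \eqref{dident} and using \eqref{diss} and Lemma \ref{lem:R}, we find that $\mathcal H_k$ is bounded and
\begin{equation}\label{dsum}
\sum_k\theta_k\big(\|v_{k+1}\|^2+\|q_{k+1}\|^2\big)+\sum_k\|V_{k+1}-V_k\|^2<\infty .
\end{equation}
By Lemma \ref{lem:F}, the rate holds and $\xi_k$ eventually stays in a compact subset of $\mathcal D$. Since $v_{k+1}-v_k=O(\theta_k)$, the first sum gives $v_k\to0$. Since
\[
p_{k+1}-p_k=-(A_{k+1}-A_k)\nabla_\eta F^{\ep_{k+1}}(\xi_{k+1}),
\]
the second sum gives $\nabla_\eta F^{\ep_k}(\xi_k)\to0$.

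\emph{Step 2: the limit.} Let $k'$ be the least index with $\sum_{j=k}^{k'-1}\theta_j\ge1$. All sums below run over $k\le j<k'$, and $k\to\infty$. Put $r_j=x_j-x^c+\ep_j(\omega_j-\omega^c)$. By \eqref{disc}, the increments of $x_j$, $r_j$ and $\zeta_j$ have norm at most $C\theta_j(\|v_{j+1}\|+\|q_{j+1}\|+\ep_{j+1})$. The sum of these bounds tends to zero, by \eqref{dsum} and the Cauchy--Schwarz inequality. Also $\ip{V_j}{r_j}=O(\|v_j\|+\ep_j)\to0$, and $V_j$ and $r_j$ are bounded. Summation by parts therefore gives
\[
\sum\theta_j\ip{\nabla U_{j+1}}{r_{j+1}}=-\sum\ip{V_{j+1}-V_j+\zeta_{j+1}-\zeta_j}{r_{j+1}}\to0 .
\]
By convexity of $F^\ep$,
\[
F^{\ep_j}(\xi_j)-F^{\ep_j}(\xi^c)\le\ip{\nabla U_j}{r_j}+\ip{\nabla_\eta F^{\ep_j}(\xi_j)}{\eta_j-\eta^c},
\]
and the last term tends to zero. Hence there are indices $j(k)\in(k,k']$ with $\limsup F^{\ep_{j(k)}}(\xi_{j(k)})\le F_*$. Lemma \ref{lem:F} gives $\xi_{j(k)}\to\xi^c$. Since $x_{j(k)}-x_k\to0$ and $X_k-x_k\to0$, we conclude that $X_k\to x^c$.
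\end{proof}

\begin{remark}
The weights $A_k=(1+\delta k)^2$ satisfy the hypotheses for every $\delta>0$. They correspond to a uniform time grid for the equation with damping $3/t$. The second sum in \eqref{dsum} is numerical dissipation, which has no counterpart in the flow. It is what removes the oscillation.
\end{remark}

\section{An example}

Let $\Omega=\{X\in\R^3:X_1>-2\}$ and $0\le\sigma\le1$. In this section subscripts of $X$ denote coordinates. Consider
\begin{equation}\label{ex}
\min X_3\quad\text{s.t.}\quad X_2^2-X_3\le0,\quad \frac{X_2^2}{2+X_1}-X_3\le0,\quad -X_2\le0,\quad X_1^2+X_3-1\le0 .
\end{equation}
We list the second and third constraints $l\ge1$ times each. The case $l=1$ already shows the effect, and a large $l$ magnifies it.

On $\mathcal X$ we have $-1\le X_3\le2$ and $X_1^2,X_2^2\le3$, so $\mathcal X$ is compact. The point $(0,\frac12,\frac12)$ is strictly feasible. The solution set is $S=[-1,1]\times\{(0,0)\}$, which we identify with $[-1,1]$. Feasible points satisfy $\dist(X,S)^2=X_2^2+X_3^2\le2X_3$. Thus Assumption \ref{ass} holds.

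The first two constraints are strongly active, the third is weakly active, and the fourth is inactive. So $L,W,N$ are the three coordinate axes. Since $B(x)=-\log(1-x^2)$, the analytic center is $0$.

\begin{thm}\label{thm:example}
For problem \eqref{ex}, the limit of the central path satisfies $0<x^c<1$ and $1-(x^c)^2\le72/l$. Every trajectory of \eqref{flow} converges to a point of $(0,x^c]$. Every point of $(0,x^c)$ is the limit of some trajectory, and the initial data whose limit lies in $(0,x^c)$ form an open dense subset of $\mathcal P$.
\end{thm}
\begin{proof}
Put $s=\sigma+\eta-\omega^2$ and $\kappa=\omega^2(1+x)/(2+x)$. Then
\[
F=\eta-\log s-l\log(s+\kappa)-l\log\omega-\log(1-x^2).
\]
Fix $E\ge F_*$ and let $(x,\omega)=u(E)$. We average over the orbit of energy $E$, which is a point if $E=F_*$. All three partial derivatives of $F$ have average zero. Put $\vartheta=\av(l/(s+\kappa))$. The equation for $\eta$ gives $\av(1/s)=1-\vartheta$, so $0<\vartheta<1$. The equations for $\omega$ and $x$ give
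\begin{equation}\label{exeq}
\omega^2=\frac{l(2+x)}{2\,(2+x-\vartheta(1+x))},\qquad
\frac{4x(2+x)}{1-x^2}=\frac{l\vartheta}{2+x-\vartheta(1+x)} .
\end{equation}
It follows that $x>0$ and that $x$ determines $\vartheta$ and $\omega$. Moreover $l/2\le\omega^2\le3l/2$ and $l/4\le\kappa\le l$, and $x$ stays away from $1$ uniformly in $E$.

We first show that $\Xi(E)\ne x^c$ for $E>F_*$. The quantity $l/(s+\kappa)$ is a strictly concave function of $1/s$. Jensen's inequality gives
\[
\vartheta\le\frac{l(1-\vartheta)}{1+\kappa(1-\vartheta)},
\]
with equality exactly when the orbit is a point. If $\Xi(E)=\Xi(F_*)$, then $\vartheta$ and $\kappa$ take the same values at $E$ as at $F_*$. So equality holds, and $E=F_*$.

Next we show that $\Xi(E)\to0$ as $E\to\infty$. With dots denoting derivatives along the orbit,
\[
\ddot s=-1+\frac1s+\frac l{s+\kappa},\qquad \tfrac12\dot s^2+s-\log s-l\log(s+\kappa)=E+O(1).
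\]
Since $\ddot s\ge-1$, the period satisfies $\mathcal T\ge2\max|\dot s|\to\infty$. In each period the orbit spends time at most $2$ in $\{s\le1/2\}$, because $\ddot s\ge1$ there. For fixed $M>1$ and large $E$, it spends time at most $2M$ in $\{1/2\le s\le M\}$, because $|\dot s|\ge1$ there. As $l/(s+\kappa)\le4$, we get
\[
\vartheta\le\frac{4(2+2M)}{\mathcal T}+\frac lM .
\]
Hence $\vartheta\to0$, and \eqref{exeq} gives $\Xi(E)\to0$.

So $\Xi$ is continuous and positive, starts at $x^c$, never returns to $x^c$, and tends to $0$. It therefore maps $(F_*,\infty)$ onto $(0,x^c)$. The claims about trajectories follow from Theorems \ref{thm:area} and \ref{thm:energy}.

Finally, at $E=F_*$ we have $\kappa=l/\vartheta-1/(1-\vartheta)$. If $l\ge3$, then $\vartheta\le1/2$ would give $\kappa\ge2l-2>l$. So $\vartheta>1/2$, and \eqref{exeq} gives $12/(1-(x^c)^2)\ge l/6$. For $l\le2$ the stated bound is trivial.
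\end{proof}

\begin{remark}
For large $l$, the limits of the flow cover almost half of the solution segment. By Theorem \ref{thm:discrete}, Algorithm 1 with $A_k=(1+\delta k)^2$ converges to $x^c$ for every $\delta>0$. For an open dense set of initial data, refining the step therefore brings the limit of the algorithm no closer to the limit of the flow.
\end{remark}

\section{Conclusions}

The accelerated barrier flow \eqref{flow} has no friction in the rescaled directions normal to the strongly active constraints. The resulting oscillation does not affect the limit under strict complementarity, with a unique multiplier, or for globally analytic data. Outside these cases it can change the solution that is selected. When there is one normal direction, the limit is determined by maximizing the area \eqref{area}. The implicit scheme damps the oscillation and recovers the limit of the central path.

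We have not proved convergence of the flow when $\dim N\ge2$ and all three conditions of Theorem \ref{thm:central} fail. An energy level can then carry many invariant measures, so the proof of Theorem \ref{thm:area} does not apply. Non-Euclidean distance-generating functions, problems without quadratic growth, and geometrically growing weights are also not covered.

\end{document}
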